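# Training-Conditional Coverage under Many Covariate Shifts at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

For stable algorithms, weighted full conformal and jackknife+ prediction sets have training-conditional coverage under one covariate shift that is fixed in advance. We determine what happens when the same training set must serve a whole class of shifts, so that the target may be chosen after seeing the data. Let $\eta$ be the uniform stability of the algorithm relative to the noise scale. Up to logarithmic factors, the worst-case coverage error over bounded likelihood ratios is $\sqrt{d/n}+\eta\, d^{1/2}$ for classes of VC dimension $d$, and $\sqrt{d/n}+\eta\, d^{1/4}$ for classes of linear dimension $d$. We prove upper and lower bounds for both rates, and neither depends on the dimension of the fitted model. Stability and complexity therefore multiply: even when $\eta\to0$ and $d/n\to0$, a subgroup containing a sixth of the population can receive almost no coverage.

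## 1 Introduction

Conformal prediction turns a regression algorithm into a prediction set without modelling the data (Vovk et al., 2005). From training data $\mathbf D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ it builds a set $\hat C$ with
$$\mathbb P\big(Y_{\rm test}\in\hat C(X_{\rm test})\big)\ge1-\alpha .$$
This probability averages over the test point and the training data. In general, only trivial sets keep the guarantee conditionally on $X_{\rm test}$ (Vovk, 2012; Barber et al., 2021b). Conditioning on the training data leads to the miscoverage rate
$$P_e(\mathbf D_n):=\mathbb P\big(Y_{\rm test}\notin\hat C(X_{\rm test})\mid\mathbf D_n\big).$$
For split conformal prediction, this rate is unlikely to be much larger than $\alpha$ (Vovk, 2012). Full conformal and jackknife+ use every observation for both fitting and calibration, and for them the property can fail (Bian and Barber, 2023). Algorithmic stability restores it (Liang and Barber, 2025; Amann, 2025).

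Pournaderi and Xiang (2026) studied these methods under covariate shift. For ridge regression with $p$ parameters and a known likelihood ratio bounded by $B$, they bound the excess miscoverage by a quantity of order $(B+\sqrt{p\log p})/\sqrt n$. They leave general kernel methods open, and they raise the question of estimated likelihood ratios.

Their guarantee concerns one target, fixed before the data are drawn. A training set is usually used for many targets, and these often depend on it. The likelihood ratio may be estimated from the same sample, or a subgroup may be singled out because its residuals look unusual. We therefore ask whether a typical training set is good for *all* shifts in a class at the same time.

Two sources of generalization must then work together: stability controls the predictor, and low complexity controls the class. One might expect their errors to add. We show that they multiply, and that the factor depends on the geometry of the class. Write $\eta$ for the stability parameter times a bound on the noise density. Omitting logarithms and the dependence on $B$, the simultaneous coverage errors are as follows.

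| Class of likelihood ratios | Split conformal, $n$ extra calibration points | Full conformal and jackknife+ |
|---|---|---|
| Constant on $d$ disjoint groups | $\sqrt{d/n}$ | $\sqrt{d/n}+\eta$ |
| Linear dimension $d$ | $\sqrt{d/n}$ | $\sqrt{d/n}+\eta\, d^{1/4}$ |
| VC dimension $d$ | $\sqrt{d/n}$ | $\sqrt{d/n}+\eta\, d^{1/2}$ |

We prove all three upper bounds in the last column, and matching lower bounds for the last two rows. The last row says that, over VC classes, the training set of a stable algorithm is worth $\min\{n,\eta^{-2}\}$ fresh calibration points.

The upper bounds come from one construction. We reveal the sample in stages, hiding a shrinking random subset of the points whose coverage is still undecided. Up to small terms, this expresses the in-sample coverage error as the conditional expectation of a martingale. The construction also preserves products of distinct summands, which is what yields the fourth root.

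## 2 Background and Related Work

### 2.1 Full conformal and split conformal

Responses are real, and the training algorithm $T$ is deterministic and symmetric. Let $\hat\mu=T(\mathbf D_n)$, and let $\hat\mu_{(x,y)}$ be the fit after adding the point $(x,y)$. For numbers $v_1,\dots,v_n$, let $\mathrm q(v_i)$ be their $\lceil(1-\alpha)(n+1)\rceil$-th smallest value. The full conformal set is
$$\hat C^{\rm full}(x)=\big\{y:\ |y-\hat\mu_{(x,y)}(x)|\le \mathrm q\big(|Y_i-\hat\mu_{(x,y)}(X_i)|\big)\big\}.$$
Split conformal is the case in which the predictor was fitted on separate data and does not depend on $\mathbf D_n$.

### 2.2 Jackknife+

Let $\hat\mu^{-i}$ be the fit without the $i$-th point, and put $R_i=|Y_i-\hat\mu^{-i}(X_i)|$. The jackknife+ interval of Barber et al. (2021a) is
$$\hat C^{\rm J+}(x)=\big[-\mathrm q\big(-\hat\mu^{-i}(x)+R_i\big),\ \mathrm q\big(\hat\mu^{-i}(x)+R_i\big)\big].$$

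### 2.3 Conformal prediction under distribution shift

The training points are i.i.d. from $P=P_X\times P_{Y|X}$. A likelihood ratio is a function $w\ge0$ with $\mathbb E_Pw(X)=1$. It defines the target $Q_w=(wP_X)\times P_{Y|X}$. The weighted methods of Tibshirani et al. (2019) and Prinster et al. (2022) replace $\mathrm q$ by
$$\mathrm q_{w,x}(v_i)=\inf\Big\{t:\ \sum_{i}w(X_i)\mathbf 1\{v_i\le t\}\ge(1-\alpha)\Big(w(x)+\sum_iw(X_i)\Big)\Big\},\tag{1}$$
with $\inf\emptyset=\infty$. We write $\hat C_w$ for either resulting set, and $P_e^w(\mathbf D_n)$ for its miscoverage rate under $Q_w$. For a class $\mathcal W$ of likelihood ratios, we study
$$\mathrm{Err}(\mathcal W):=\sup_{w\in\mathcal W}\big|P_e^w(\mathbf D_n)-\alpha\big|.$$
All suprema are assumed measurable.

Much is known when the predictor is fitted on separate data. Training-conditional guarantees for one shift are given by Park et al. (2022) and, in sharp form, by Pournaderi (2026). Barber et al. (2021b) treat VC classes of subgroups, and Gibbs et al. (2023) introduce linear classes of shifts. Areces et al. (2024) and Duchi (2025) identify the training-conditional rate $\sqrt{d/n}$ for such classes, up to logarithms.

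## 3 Conditional Coverage Guarantees

Throughout, $C$ denotes a universal constant that may change from line to line. Let $B=\sup_{w\in\mathcal W}\|w\|_\infty$. Let $\kappa$ be the smallest number such that
$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_{i=1}^m\varepsilon_iw(x_i)\Big|\le\kappa\sqrt m\qquad\text{for all }m\le n\text{ and }x_1,\dots,x_m,$$
where the $\varepsilon_i$ are independent uniform signs. Then $1\le B\le\kappa$, with $\kappa=B$ for a single ratio. If $\mathcal W$ has VC-subgraph dimension at most $d$, and in particular if $|\mathcal W|\le2^d$, then $\kappa\le CB\sqrt d$ (van der Vaart and Wellner, 1996).

### 3.1 Split conformal

For a fixed predictor, continuous responses and $n$ calibration points, standard empirical process arguments give
$$\mathrm{Err}(\mathcal W)\le C\,\frac{\kappa+B\sqrt{\log(1/\delta)}}{\sqrt n}\tag{2}$$
with probability at least $1-\delta$. This is the benchmark for methods that hold out no data.

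### 3.2 Full conformal and jackknife+

**Assumption 1 (Uniform stability).** Deleting one point from any dataset of size $n$ or $n+1$ changes the fitted function by at most $\beta$ in supremum norm.

**Assumption 2 (Bounded density).** For every $x$, the law of $Y$ given $X=x$ has a density bounded by $L$.

We use the shorthand
$$\eta:=\max\{L\beta,\,1/n\},\qquad\Lambda:=\log(en/\delta),\qquad 0<\delta<1.$$
The next three results hold for both full conformal and jackknife+.

**Theorem 1 (General classes of shifts).** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$\mathrm{Err}(\mathcal W)\le C\,\frac{\kappa+B\sqrt{\log(1/\delta)}}{\sqrt n}+C\Lambda^2\kappa\,\eta .$$

Thus the benchmark (2) is met for every class as soon as $\eta\Lambda^2\le n^{-1/2}$. For disjoint groups, the complexity does not multiply $\eta$.

**Corollary 1 (Disjoint groups).** Suppose every $w\in\mathcal W$ is constant on each cell of a fixed partition with $d$ cells. Under Assumptions 1 and 2, with probability at least $1-\delta$,
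$$\mathrm{Err}(\mathcal W)\le CB\Lambda^2\big(\sqrt{d/n}+\eta\big).$$

The next theorem covers mixtures of $d$ overlapping subpopulations, and more generally any bounded class in the span of $d$ features. The features are arbitrary.

**Theorem 2 (Linear classes of shifts).** Suppose $\mathcal W$ spans a vector space of dimension at most $d$. Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$\mathrm{Err}(\mathcal W)\le CB\Lambda^2\big(\sqrt{d/n}+\eta\,d^{1/4}\big).$$

For jackknife+, it is enough that the algorithm be stable at a fresh covariate with high probability.

**Corollary 2 (Jackknife+ without uniform stability).** Let Assumption 2 hold, and let $\hat\mu(x)$ be a bounded function of the data for each $x$. In place of Assumption 1, suppose that for some $\beta>0$ and an independent $X\sim P_X$,
$$\mathbb E\big(|\hat\mu(X)-\hat\mu^{-1}(X)|-\beta\big)_+\le\nu\beta .$$
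Then each of the three bounds above holds for jackknife+ with probability at least $1-\delta-10n^3\nu$.

### 3.3 Lower bounds

**Theorem 3 (Both exponents are sharp).** For each $\alpha\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\log^7n\le d\le n$ and $1/n\le\eta\le1$. In each case below there are a distribution, an algorithm and a class $\mathcal W$ such that Assumptions 1 and 2 hold with $L\beta\le\eta$, and both methods satisfy the stated inequality with probability at least $1-1/n$.

(a) The class has $B\le6$ and $|\mathcal W|\le2^d$, and
$$\sup_{w\in\mathcal W}P_e^w\ge\min\Big\{1-n^{-2},\ \alpha+c\sqrt{\frac dn}+c\,\frac{\eta\sqrt d}{\log n}\Big\}.$$

(b) The class has $B\le2$ and linear dimension at most $d$, and
$$\sup_{w\in\mathcal W}P_e^w\ge\alpha+c\sqrt{\frac dn}+c\,\frac{\min\{1,\eta\,d^{1/4}\}}{\log^{3/2}n}.$$

For example, take $\eta=n^{-1/5}$ and $d=\lfloor\sqrt n\rfloor$ in part (a). The class in the proof consists of subgroups of probability $1/6$. By Theorem 1, the coverage of any fixed one of them tends to $1-\alpha$. By (2), split conformal covers all of them at once. Yet with probability tending to one, full conformal and jackknife+ have coverage at most $n^{-2}$ on one of these subgroups, although they are calibrated on that very subgroup.

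## 4 Discussion

**Estimation of the likelihood ratio.** Let $\hat w\in\mathcal W$ be chosen in any way from the training covariates, the training labels and unlabeled target data. Since (1) is scale invariant, $\hat w$ is needed only up to a constant. Under the true target $Q$, the miscoverage rate of $\hat C_{\hat w}$ is within
$$\mathrm{Err}(\mathcal W)+d_{\rm TV}(Q,Q_{\hat w})$$
of $\alpha$. One sample can therefore fit the predictor, estimate the ratio and calibrate the set. If the ratio is known only to lie in $\mathcal W$, the union of the sets $\hat C_w(x)$ over all $w$ with $w(x)>0$ has miscoverage at most $\alpha+\mathrm{Err}(\mathcal W)$.

**Kernel methods and ridge regression.** Regularized regression in a reproducing kernel Hilbert space, with a bounded kernel, a Lipschitz convex loss and penalty $\lambda$, has $\beta=O(1/(\lambda n))$. Squared loss with bounded responses and fixed $\lambda$ has $\beta=O(1/n)$ (Bousquet and Elisseeff, 2002). Our bounds apply to these methods without truncating the kernel. For a single shift, Theorem 1 removes the factor $\sqrt{p\log p}$ and the bi-Lipschitz parametrization used by Pournaderi and Xiang (2026). In exchange, we bound the conditional density of the response, whereas they bound only marginal densities of residuals.

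Corollary 2 also covers ridge regression with dimension proportional to $n$. Use the penalty $n\lambda\|\theta\|^2$ on the sum of squares in all fits, with $\lambda$ fixed. Suppose $Y$ is bounded, $\|X\|=O(\sqrt n)$, and the unit projections of $X$ are uniformly sub-Gaussian. Then $\|\hat\theta^{-i}\|=O(1)$, and
$$\hat\theta-\hat\theta^{-i}=\Big(\sum_jX_jX_j^\top+n\lambda I\Big)^{-1}X_i\,(Y_i-X_i^\top\hat\theta^{-i})$$
has norm $O(R_i/\sqrt n)$. Hence $\sqrt n(\hat\mu(X)-\hat\mu^{-i}(X))$ is sub-exponential, and we may take $\beta=O(\log n/\sqrt n)$ and $\nu=n^{-5}$. Under Assumption 2, jackknife+ then meets (2) up to logarithms for every class of shifts.

**Comparison with generalization bounds.** For a single uniformly stable loss, nearly optimal tail bounds are due to Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithm, and Dewasurendra (2026) showed that the resulting term $\beta\log(1/\delta)$ is sharp. A union bound over $2^d$ shifts can therefore give no better than $\beta d$. Foster et al. (2019) combine stability with a Rademacher complexity for data-dependent classes, and that bound contains a term of order $\beta\sqrt n$. Hilbert-valued sums are studied by Nguyen-Cung and Nguyen (2026b).

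Our construction builds on an idea of Feldman and Vondrák and of Bousquet et al.: conditioning on most of the sample shrinks the range of a stable function. For Lipschitz losses, their arguments adapt directly to give a term of order $\kappa\beta$, up to logarithms. Two further obstacles arise here. Coverage is an indicator, which is not a stable loss. Moreover, the summands behind Theorem 2 have norm up to $\sqrt d$, so the fourth root cannot be read off from the norms of their increments.

## 5 Conclusion

We have determined, up to logarithms, the cost of reusing training data for calibration over VC classes and linear classes of bounded covariate shifts. The two kinds of class have the same rate under data splitting, but different rates when the data are reused. We have not optimized the logarithms or the dependence on $B$. The lower bounds use specially designed algorithms, and it is open whether a commonly used algorithm attains them.

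## A Technical Lemmas: Weighted DKW Inequalities for Stable Predictors

### A.1 Background

We use symmetrization and the inequalities of Bernstein, McDiarmid and Lévy in their standard forms. We also need two further results.

**Fact 1 (John, 1948).** A normed space of dimension at most $d$ has a Euclidean norm $|\cdot|$ with $|f|\le\|f\|\le\sqrt d\,|f|$.

**Fact 2 (Bercu and Touati, 2008; de la Peña et al., 2004).** Let $M_s$ be a real square-integrable martingale with $M_0=0$ and increments $\Delta_s$. Put $V_s=\sum_{j\le s}(\Delta_j^2+\mathbb E[\Delta_j^2\mid\text{past}])$. For fixed $c,\ell>0$, with probability at least $1-e^{-\ell}$,
$$M_s^2\le(V_s+c)\big(2\ell+\log(1+V_s/c)\big)\quad\text{for all }s.$$

Indeed, $\exp(\lambda M_s-\lambda^2V_s/2)$ is a supermartingale. One averages it over $\lambda\sim N(0,1/c)$ and applies the maximal inequality.

### A.2 Revealing the sample in stages

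Let $(X_i,U_i)_{i\le n}$ be i.i.d., with $X_i\sim P_X$ and $U_i$ independent of $X_i$ and uniform on $[0,1]$. Let $u:\mathcal X\to[0,1]$ be computed from this sample. Suppose that replacing one pair changes $u$ by at most $\gamma$ in supremum norm. With $P[f]=\int f\,dP_X$, define
$$\mathbb V_u(f)=\frac1n\sum_if(X_i)\mathbf 1\{U_i\le u(X_i)\}-P[fu].$$

Fix an integer $\ell\ge2\log n$, and assume $n\ge2$ and $1/n\le\gamma\le1/(8\ell)$. Call an event *negligible* if its probability is at most $n^Ce^{-\ell}$. Set
$$\rho_k=2^{-k}\min\{1,8\gamma\sqrt{n\ell}\},\qquad q_k=\min\Big\{1,\frac{\rho_k}{128\,n\gamma^2\ell}\Big\},\qquad N_k=n\rho_kq_k,$$
$$\sigma_k=\frac{\rho_k}{\sqrt{N_k}}=\max\Big\{\sqrt{\rho_k/n},\ \gamma\sqrt{128\ell}\Big\}.$$
Let $K\ge0$ be the largest index with $\rho_K\ge8\gamma\ell$. For $k\le K$, the definitions give
$$K+1\le\ell,\quad \rho_K<16\gamma\ell,\quad N_k\ge\frac\ell2,\quad N_K\le2\ell,\quad \frac1{nq_k}=\frac{\sigma_k}{\sqrt{N_k}}\le2 .$$

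Attach independent uniform marks $\tau_i\in[0,1]$ to the points. We construct nested windows $I_k(x)=[a_k(x),a_k(x)+\rho_k]$. The window $I_0(x)$ is the subinterval of $[0,1]$ of length $\rho_0$ whose centre is closest to $\mathbb Eu(x)$. Given $I_k$, the set of *hidden* points is
$$A_k=\{i:\ U_i\in I_k(X_i),\ \tau_i\le q_k\}.$$
Let $\mathcal F_k$ be generated by $A_0,\dots,A_k$ and $(X_i,U_i)_{i\notin A_k}$. Then $I_{k+1}(x)$ is the subinterval of $I_k(x)$ of length $\rho_{k+1}$ whose centre is closest to $c_k(x):=\mathbb E[u(x)\mid\mathcal F_k]$.

Each window is determined by information revealed earlier. By induction, given $\mathcal F_k$ the hidden points are i.i.d. from the original law conditioned on $\{U\in I_k(X),\tau\le q_k\}$. This event has probability $\rho_kq_k$ given any value of $X$. Hence hidden covariates have law $P_X$, and $|A_k|$ is binomial with mean $N_k$.

**Lemma 1 (The windows contain the threshold).** Let $\mathcal E$ be the event that

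1. $|A_k|\le4N_k$ and $\big||A_k|-N_k\big|\le C\sqrt{\ell N_k}$ for all $k\le K$;
2. $u(X_i)\in I_K(X_i)$ for all $i$;
3. $P_X\{x:u(x)\notin I_K(x)\}\le\gamma^2$.

Then the complement of $\mathcal E$ is negligible.

**Proof.** Since $\mathbb Ee^{|A_k|}\le e^{2N_k}$, we have $|A_k|\le2N_k+\ell\le4N_k$ except with probability $e^{-\ell}$. Bernstein's inequality gives the rest of item 1.

By construction, $I_{k+1}(x)$ contains every point of $I_k(x)$ within $\rho_k/4$ of $c_k(x)$. Let $x$ be either a fixed point or one of the $X_i$. Condition on $\mathcal F_k$, and also on the $i$-th point if $x=X_i$ is hidden. The conditional mean of $u(x)$ is then within $\gamma\le\rho_k/8$ of $c_k(x)$. When $|A_k|\le4N_k$, McDiarmid's inequality bounds the probability that $|u(x)-c_k(x)|>\rho_k/4$ by
$$2\exp\Big(-\frac{\rho_k^2}{128N_k\gamma^2}\Big)\le2e^{-\ell}.$$
The same argument with all $n$ points shows that $u(x)\in I_0(x)$ except with probability $2e^{-\ell}$. A union bound gives item 2. Integrating over $x$ and applying Markov's inequality gives item 3. $\blacksquare$

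Write $\mathbb E_\tau$ for expectation over the marks with the sample fixed. By Markov's inequality, a negligible event has conditional probability at most $n^{-C'}$ outside a negligible set of samples, for any fixed $C'$. The variables below are bounded by $n^C$, or by $Bn^C$ in Lemma 3. We may therefore disregard negligible events inside $\mathbb E_\tau$.

We next reweight the points, in the manner of randomized multilevel estimators (Rhee and Glynn, 2015). Put
$$h_i^k=\mathbf 1\{U_i\le u(X_i)\}-\mathbf 1\{U_i<a_k(X_i)\},\qquad \omega_i^k=q_k^{-1}\mathbf 1\{\tau_i\le q_k\},$$
$$\xi_i=\sum_{k<K}\omega_i^k\,\mathbf 1\{a_k(X_i)\le U_i<a_{k+1}(X_i)\},\qquad r_i=\omega_i^Kh_i^K .$$
On $\mathcal E$ we have $0\le r_i\le q_K^{-1}\mathbf 1\{i\in A_K\}$, and so $\xi_ir_i=0$.

**Lemma 2 (Means and products are preserved).** For all $i\ne j$,
$$\mathbb E_\tau[\xi_i+r_i]=h_i^0,\qquad\mathbb E_\tau[(\xi_i+r_i)(\xi_j+r_j)]=h_i^0h_j^0 .$$

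**Proof.** Summation by parts gives
$$\xi_i+r_i=h_i^0+h_i^0(\omega_i^0-1)+\sum_{k<K}h_i^{k+1}(\omega_i^{k+1}-\omega_i^k).$$
Let $\mathcal G_k$ be generated by the sample and all $\omega_i^{k'}$ with $k'\le k$. By induction $\mathcal F_k\subseteq\mathcal G_k$, so $h_i^{k+1}$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the variables $\omega_i^{k+1}-\omega_i^k$ are centred and independent across $i$. The same holds for $\omega_i^0-1$ given the sample. The partial sums for $i$ and $j$ are thus martingales with conditionally independent increments, so their product is a martingale too. $\blacksquare$

Define
$$\widetilde{\mathbb V}(f)=\frac1n\sum_i(\xi_i+r_i)f(X_i)-P[f(u-a_0)].$$
Lemma 2 gives $\mathbb E_\tau\widetilde{\mathbb V}=\mathbb V_u-\mathbb V_{a_0}$ almost surely. For $k<K$, put
$$\Delta_{k,i}(f)=\frac{\mathbf 1\{i\in A_k\}}{nq_k}\Big(f(X_i)\mathbf 1\{U_i<a_{k+1}(X_i)\}-P\Big[f\,\frac{a_{k+1}-a_k}{\rho_k}\Big]\Big).$$
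Order the steps $s=(k,i)$ lexicographically. At step $(k,i)$, reveal whether $i\in A_{k+1}$ and, if it is not, reveal $(X_i,U_i)$. The indicator $\mathbf 1\{U_i<a_{k+1}(X_i)\}$ vanishes for a point that stays hidden. Hence the $\Delta_s$ are martingale differences for this filtration.

Let $M_s$ be their partial sums and $M$ their total. Substituting the definitions,
$$\widetilde{\mathbb V}(f)=M(f)+R(f)+P[fg],\tag{3}$$
where
$$R(f)=\frac1n\sum_ir_if(X_i),\qquad g=\sum_{k<K}\Big(\frac{|A_k|}{N_k}-1\Big)(a_{k+1}-a_k)-(u-a_K).$$
On $\mathcal E$, using $\rho_K+\gamma\le C\sqrt\ell\,\sigma_K$,
$$\|g\|_{L^2(P_X)}\le C\sqrt\ell\sum_{k\le K}\sigma_k .\tag{4}$$

### A.3 Weighted DKW inequalities

**Lemma 3 (One threshold, general class).** Outside a negligible event,
$$\sup_{w\in\mathcal W}|\mathbb V_u(w)-\mathbb V_{a_0}(w)|\le C\kappa\,(n^{-1/2}+\ell^2\gamma).$$

**Proof.** Given $\mathcal F_k$, the sum $\sum_i\Delta_{k,i}$ has $|A_k|$ centred i.i.d. terms. By symmetrization and McDiarmid's inequality, outside a negligible event its supremum over $\mathcal W$ is at most
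$$\frac{C(\kappa+B\sqrt\ell)\sqrt{N_k}}{nq_k}\le C\kappa\sqrt\ell\,\sigma_k .$$
On $\mathcal E$ we also have $|R(w)|\le B|A_K|/(nq_K)\le4B\rho_K$. By (3) and (4),
$$\sup_w|\widetilde{\mathbb V}(w)|\le C\kappa\sqrt\ell\sum_{k\le K}\sigma_k\le C\kappa\big(\sqrt{\ell\rho_0/n}+\ell^2\gamma\big).$$
Finally, $\sqrt{\ell\rho_0/n}\le(8\ell^{3/2}\gamma\, n^{-1/2})^{1/2}\le C(n^{-1/2}+\ell^{3/2}\gamma)$. Taking $\mathbb E_\tau$ completes the proof. $\blacksquare$

**Lemma 4 (One threshold, linear class).** Let $d\le n$. Let $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi(x)\|^2\le d$ for all $x$ and $\mathbb E\langle\phi(X),v\rangle^2\le\|v\|^2$ for all $v$. If $\gamma\ge d^{1/4}n^{-1/2}$, then outside a negligible event
$$\|\mathbb V_u(\phi)\|\le C\ell^2\gamma\,d^{1/4}.$$

**Proof.** Here $\rho_0=1$, $a_0=0$, and every $\sigma_k$ equals $\sigma:=\gamma\sqrt{128\ell}$. We evaluate all functionals at $\phi$, so that $\widetilde{\mathbb V},M,R,\Delta_s$ are vectors. Put $\Gamma_{ij}=\langle\phi(X_i),\phi(X_j)\rangle$. The hypotheses imply $\mathbb E\langle\phi(x),\phi(X)\rangle^2\le d$ and $\|P[\phi f]\|\le\|f\|_{L^2(P_X)}$. Define
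$$b_i^2=\sum_{k\le K}\frac{\mathbf 1\{i\in A_k\}}{(nq_k)^2},\qquad \Xi=\sum_{i\ne j}\Gamma_{ij}^2b_i^2b_j^2,\qquad D=\frac1{n^2}\sum_i\Gamma_{ii}(\xi_i+r_i)^2 .$$
On $\mathcal E$ we have $\xi_i+r_i\le nb_i$ and $\sum_ib_i^2\le4\ell\sigma^2$. Consequently $D\le4\ell d\sigma^2$. Also $|A_K|\le8\ell$.

*Step 1: removing the diagonal.* Expanding the square and using Lemma 2,
$$\|\mathbb V_u(\phi)\|^2\le\frac dn+\mathbb E_\tau\big[\|\widetilde{\mathbb V}\|^2-D\big].\tag{5}$$
Apply $\|a+v\|^2\le(1+d^{-1/2})\|a\|^2+2\sqrt d\|v\|^2$ to (3), with $v=P[\phi g]$. By (4), on $\mathcal E$,
$$\|\widetilde{\mathbb V}\|^2-D\le2\big(\|M+R\|^2-D\big)_++C\ell^3\sqrt d\,\sigma^2 .\tag{6}$$

Write $\|M\|^2=2J+\sum_s\|\Delta_s\|^2$, where $J=\sum_s\langle M_{s-1},\Delta_s\rangle$. The centring vector inside the parentheses of $\Delta_{k,i}$ has norm at most one. Therefore
$$\sum_s\|\Delta_s\|^2\le\frac1{n^2}\sum_i\Gamma_{ii}\xi_i^2+3\sqrt d\sum_ib_i^2 .$$
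By Cauchy–Schwarz, the off-diagonal part of $\|R\|^2$ is at most $|A_K|\sqrt\Xi$. Thus, on $\mathcal E$,
$$\|M+R\|^2-D\le2J+2\langle M,R\rangle+8\ell\sqrt\Xi+12\ell\sqrt d\,\sigma^2.\tag{7}$$

*Step 2: the martingale terms.* We use Fact 2 three times. Each time $V_s/c\le n^C$ surely, so its bound is at most $C\ell(V_s+c)$. The conclusions of this step hold outside a negligible event.

First apply Fact 2 to each coordinate of $M_s$, with $c=\sigma^2$, and sum. This gives
$$\max_s\|M_s\|^2\le C\ell^2d\sigma^2 .\tag{8}$$

Next apply it to $\langle M_s,\phi(x)\rangle$ for fixed $x$, with $c=d\sigma^2$. The set of $x$ for which the bound fails at step $s$ is known at that step, and its expected $P_X$-measure is at most $e^{-\ell}$. A covariate that is still hidden has conditional law $P_X$. So the bound holds at $x=X_j$ for every step $s$ and every $j$ still hidden after that step. For such $j$, we have $V_s\le2\sum_{i\ne j}b_i^2\Gamma_{ij}^2+3d\sum_ib_i^2$. Hence
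$$\langle M_s,\phi(X_j)\rangle^2\le E_j:=C\ell\Big(\sum_{i\ne j}b_i^2\Gamma_{ij}^2+\ell d\sigma^2\Big).$$
With $W:=\ell\,\Xi+\ell^3d\sigma^4$, we have $\sum_jb_j^2E_j\le CW$. The points of $A_K$ stay hidden to the end, so
$$|\langle M,R\rangle|\le\sum_{j\in A_K}b_j\sqrt{E_j}\le C\sqrt{\ell W}.$$

Finally apply Fact 2 to $J$, with $c=d\sigma^4$. Each vector $\phi(X_j)$ enters at most one increment, and $j$ is hidden just before that step. By (8), the quantity $V$ for this martingale is at most
$$2\sum_jb_j^2E_j+3\max_s\|M_s\|^2\sum_jb_j^2\le CW.$$
So $|J|\le C\sqrt{\ell W}$. Together with (6) and (7), this gives
$$\|\widetilde{\mathbb V}\|^2-D\le C\ell\sqrt\Xi+C\ell^3\sqrt d\,\sigma^2 .\tag{9}$$

*Step 3: averaging over the marks.* On $\mathcal E$, membership $i\in A_k$ implies $\tau_i\le q_k$ and $|U_i-u(X_i)|\le\rho_k$. The second condition does not involve the marks. Since $q_k/(nq_k)^2=\sigma^2/(n\rho_k)$,
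$$\mathbb E_\tau[\Xi\mathbf 1_{\mathcal E}]\le\sum_{k,k'\le K}\frac{\sigma^4H_{kk'}}{n^2\rho_k\rho_{k'}},$$
where
$$H_{kk'}=\sum_{i\ne j}\Gamma_{ij}^2\,\mathbf 1\{|U_i-u(X_i)|\le\rho_k,\ |U_j-u(X_j)|\le\rho_{k'}\}.$$

Each term in the expansion of $H_{kk'}^\ell$ involves at most $2\ell$ indices. Condition on all covariates and on the $U$'s of all other indices. Every $u(X_i)$ is then within $2\ell\gamma\le\rho_K/4$ of a constant. So the constraints confine the remaining independent uniforms to fixed intervals, each of length at most three times the smallest $\rho$ imposed on that index. It follows that $\mathbb EH_{kk'}^\ell\le\mathbb E(H')^\ell$, where
$$H'=\sum_{i\ne j}\Gamma_{ij}^2\,\mathbf 1\{U_i\le3\rho_k,\ U_j\le3\rho_{k'}\}.$$

Given any $2\ell$ or fewer sample points, the conditional mean of $H'$ is at most
$$9n^2\rho_k\rho_{k'}d+6\ell n(\rho_k+\rho_{k'})d+4\ell^2d^2\le Cn^2\rho_k\rho_{k'}d .$$
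The three terms count pairs containing zero, one or two of the given points. The inequality uses $n\rho_K\ge8\ell\sqrt n$ and $d\le n$. Now expand $(H')^{m-1}$, condition on the points appearing in each term, and induct on $m\le\ell$. This yields $\mathbb E(H')^\ell\le(Cn^2\rho_k\rho_{k'}d)^\ell$.

By Markov's inequality, $\mathbb E_\tau[\Xi\mathbf 1_{\mathcal E}]\le C\ell^2d\sigma^4$ outside a negligible event. Then (5), (9) and Jensen's inequality give
$$\|\mathbb V_u(\phi)\|^2\le\frac dn+C\ell^3\sqrt d\,\sigma^2\le C\ell^4\gamma^2\sqrt d.\qquad\blacksquare$$

We now return to the regression problem. Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$, and define
$$\mathsf D=\sup_{w\in\mathcal W,\ t\in\mathbb R}\Big|\frac1n\sum_iw(X_i)\mathbf 1\{Y_i\le\hat\mu(X_i)+t\}-P\big[w\,F(\hat\mu+t\mid\cdot)\big]\Big| .$$

**Lemma 5 (All thresholds).** Let Assumption 2 hold. Suppose that replacing one data point changes $\hat\mu$ by at most $4\beta$ in supremum norm; symmetry is not required. Then the bounds of Theorem 1, Theorem 2 and Corollary 1 hold with $\mathsf D$ in place of $\mathrm{Err}(\mathcal W)$.

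**Proof.** Write $Y_i=F^{-1}(U_i\mid X_i)$ and $u_t=F(\hat\mu+t\mid\cdot)$. Then $\mathsf D=\sup_{w,t}|\mathbb V_{u_t}(w)|$.

For $0<j<n$, let $t_j$ be the smallest $t$ with $P[u_t]=j/n$, and put $u^j=u_{t_j}$. Let $u^0=0$ and $u^n=1$. Replacing a point moves $t_j$ by at most $4\beta$, so it moves $u^j$ by at most $8\eta$. Every $u_t$ lies between two consecutive $u^j$, and $0\le w\le B$. Hence
$$\mathsf D\le\max_j\sup_w|\mathbb V_{u^j}(w)|+B/n .$$
Choose $\ell=\lceil C\Lambda\rceil$ so that $n+1$ negligible events have total probability at most $\delta/2$. If $n=1$, or if the value of $\gamma$ chosen below exceeds $1/(8\ell)$, the claim follows from $\mathsf D\le B$.

*General classes.* Apply Lemma 3 to each $u^j$ with $\gamma=8\eta$. The initial endpoints $a_0^j$ are deterministic and nondecreasing in $j$, so the sets $\{i:U_i\le a_0^j(X_i)\}$ are nested. Symmetrization and Lévy's inequality give
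$$\mathbb E\max_j\sup_w|\mathbb V_{a_0^j}(w)|\le4\kappa/\sqrt n .$$
By McDiarmid's inequality, the maximum exceeds its mean by at most $B\sqrt{\log(2/\delta)/(2n)}$, except with probability $\delta/2$.

*Linear classes.* We may assume $d\le n$. Apply Fact 1 to the span of $\mathcal W$ with the supremum norm. Give this span the Hilbert norm $\|f\|_{\mathcal H}^2=|f|^2+P[f^2]$, and let $\phi(x)$ represent evaluation at $x$. Then $\phi$ satisfies the hypotheses of Lemma 4, and $\|w\|_{\mathcal H}\le\sqrt2B$. Thus $|\mathbb V_u(w)|\le\sqrt2B\|\mathbb V_u(\phi)\|$. Apply Lemma 4 with $\gamma=\max\{8\eta,d^{1/4}n^{-1/2}\}$.

*Disjoint groups.* Fix a cell $G$ containing $n_G\ge1$ points. Condition on all cell memberships and on the points outside $G$. Apply the first part to the law $P(\cdot\mid X\in G)$, with $w\equiv1$ and failure probability $\delta/(2n)$. The error within the cell satisfies $\mathsf D_G\le C\Lambda^2(n_G^{-1/2}+\eta)$. Moreover,
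$$\mathsf D\le B\sum_G\frac{n_G}n\mathsf D_G+B\sum_G\Big|\frac{n_G}n-P_X(G)\Big| .$$
For the first sum use $\sum_G\sqrt{n_G}\le\sqrt{nd}$. The second has mean at most $\sqrt{d/n}$ and is controlled by McDiarmid's inequality. $\blacksquare$

## B Proofs for Full Conformal and Jackknife+

### B.1 Proof of Theorems 1 and 2 and Corollary 1

Let $\hat q_w(x)=\mathrm q_{w,x}(|Y_i-\hat\mu(X_i)|)$. The map (1) is monotone and commutes with adding a constant. So Assumption 1 gives, for both methods,
$$\{y:|y-\hat\mu(x)|\le\hat q_w(x)-2\beta\}\subseteq\hat C_w(x)\subseteq\{y:|y-\hat\mu(x)|\le\hat q_w(x)+2\beta\}.\tag{10}$$

Let $G_w$ be the distribution function of $|Y-\hat\mu(X)|$ under $Q_w$, given the data. It is $2L$-Lipschitz. By the definition of $\mathsf D$,
$$\Big|\frac1n\sum_iw(X_i)-1\Big|\le\mathsf D,\qquad\Big|\frac1n\sum_iw(X_i)\mathbf 1\{|Y_i-\hat\mu(X_i)|\le t\}-G_w(t)\Big|\le2\mathsf D .$$
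If $G_w(t)<1-\alpha-3\mathsf D$, then $\hat q_w(x)\ge t$ for every $x$. If $G_w(t)\ge1-\alpha+3\mathsf D+B/n$, then $\hat q_w(x)\le t$ for every $x$. Together with (10), this gives
$$\mathrm{Err}(\mathcal W)\le3\mathsf D+B/n+4L\beta .$$
Lemma 5 completes the proof. $\blacksquare$

### B.2 Proof of Corollary 2

We build a uniformly stable surrogate for $\hat\mu$ by correcting one argument at a time, as is done in Lipschitz testing (Berman et al., 2014). For a bounded function $f$ of the data, put
$$e_j(f)=\mathbb E\big(|f(\mathbf D_n)-f(\mathbf D_n^{(j)})|-2\beta\big)_+,$$
where $\mathbf D_n^{(j)}$ has its $j$-th point resampled. With the other arguments fixed, let $\Pi_jf$ be $f$ clipped to $[a,a+4\beta]$, where $a$ is the largest value that preserves the mean over the $j$-th argument.

The amounts clipped above and below have equal means. Also, either the upper endpoint is at least $2\beta$ above the mean, or the lower endpoint is at least $2\beta$ below it. By Jensen's inequality,
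$$\mathbb E|f-\Pi_jf|\le2e_j(f).$$

The signed amount clipped is nondecreasing in $f$ and nonincreasing in $a$. Hence $a$ and $\Pi_jf$ are monotone in $f$. The map $\Pi_j$ also commutes with adding constants, so it preserves bounded differences in the other arguments. Following Crandall and Tartar (1980), for any constant $c$,
$$\mathbb E(\Pi_jf-\Pi_jf'-c)_+\le\mathbb E\big[\Pi_j\max\{f,f'+c\}-\Pi_j(f'+c)\big]=\mathbb E(f-f'-c)_+ .$$
Thus $e_i(\Pi_jf)\le e_i(f)$ for $i\ne j$.

For each $x$, set $\tilde\mu(x)=\Pi_n\cdots\Pi_1\hat\mu(x)$. This function satisfies the hypothesis of Lemma 5. The average of $e_j(\hat\mu(x))$ over $x\sim P_X$ is at most $2\nu\beta$, so $\mathbb E|\tilde\mu(X)-\hat\mu(X)|\le4n\nu\beta$. By Markov's inequality,
$$\mathbb P\big(|\tilde\mu(X)-\hat\mu^{-i}(X)|>2\beta\big)\le5n\nu .$$
Exchanging the fresh point with the $i$-th training point moves $\tilde\mu$ by at most $4\beta$. Hence $\mathbb P(|\tilde\mu(X_i)-\hat\mu^{-i}(X_i)|>6\beta)\le5n\nu$.

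With probability at least $1-10n^3\nu$, we therefore have $\max_i|\tilde\mu(X_i)-\hat\mu^{-i}(X_i)|\le6\beta$, and also $\max_i|\tilde\mu(x)-\hat\mu^{-i}(x)|\le2\beta$ outside a set of $P_X$-measure $1/n$. That set has $Q_w$-measure at most $B/n$. Outside it, (10) holds for jackknife+ with $\tilde\mu$ in place of $\hat\mu$ and $8\beta$ in place of $2\beta$. The argument of Section B.1 now applies. $\blacksquare$

## C Proof of Theorem 3

In this section constants may depend on $\alpha$, and $n$ is large. We give three examples. The first attains the term $\sqrt{d/n}$ in both parts. The other two attain the stability terms, less $C\sqrt{\log n/n}$. Since $d\ge\log^7n$, this loss can be absorbed whenever the stability term exceeds $\sqrt{d/n}$. Choosing the example for the larger term proves the theorem.

### C.1 The sampling term

Let $X=(v,s)$ be uniform on $\{1,\dots,d-1\}\times\{\pm1\}$. Let $Y$ be independent of $X$ and uniform on $[0,1]$, and let $\hat\mu\equiv0$. The ratios $w(v,s)=1+s\chi_v$, for $\chi\in\{\pm1\}^{d-1}$, form a class admissible in both (a) and (b).

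Put $t=1-\alpha-c\sqrt{d/n}$ and $z_i=\mathbf 1\{Y_i\le t\}-(1-\alpha)$. Then
$$\max_w\sum_iw(X_i)z_i=\sum_iz_i+\sum_v\Big|\sum_{i:v_i=v}s_iz_i\Big| .$$
Since $|z_i|\ge\min\{\alpha,1-\alpha\}$ and $d\le n$, Khintchine's inequality bounds the mean of the last term below by $c'\sqrt{nd}$, with $c'$ independent of $c$. Take $c=\min\{c',1-\alpha\}/2$. By McDiarmid's inequality, the maximum exceeds $2$ with probability at least $1-1/n$. The maximizing $w$ then has $\hat q_w\le t$, and so $P_e^w\ge\alpha+c\sqrt{d/n}$.

### C.2 The square root

The remaining examples use the polynomial designs of Nisan and Wigderson (1994). Let $r$ be a power of two, and let $m=\lceil3\log n/\log r\rceil$. Let $\mathcal V$ be a set of $n^3$ polynomials of degree less than $m$ over the field $\mathbb F_r$. The graph $S_v\subset\mathbb F_r^2$ of $v\in\mathcal V$ has $r$ points, and $|S_v\cap S_{v'}|<m$ for $v\ne v'$.

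The covariate is $X=(v,s)$, with $v$ uniform on $\mathcal V$ and $s$ independent of $v$. For an amplitude $h>0$, the response is
$$Y=\varepsilon(h+V).$$
Here $\varepsilon$ is a uniform sign, $V$ is uniform on $[0,1]$, and $X,\varepsilon,V$ are independent. Thus $L=1/2$, and an algorithm can read $\varepsilon_i$ as the sign of $Y_i$. If $|\hat\mu|\le h$, then
$$|Y-\hat\mu(X)|=h+V-\varepsilon\hat\mu(X).\tag{11}$$
We work on the event that $v_1,\dots,v_n$ are distinct, which fails with probability at most $1/(2n)$.

For part (a), let $r$ be the largest power of two with $r^2\log_2(4r)\le d$. Then $r/m\ge c\sqrt d/\log n$. Let $s$ be uniform on $[0,2\pi)$, and define
$$\hat\mu(v,s)=h\cos\Big(s+\frac\pi{2r}\sum_{i:\,v_i\ne v}\varepsilon_i\,|S_v\cap S_{v_i}|\Big),\qquad h=\frac{4r\eta}{\pi m}.$$
This algorithm is symmetric. On all datasets it satisfies Assumption 1 with $\beta=\pi mh/(2r)=2\eta$.

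For $\theta\in(\mathbb Z/4r\mathbb Z)^{\mathbb F_r^2}$, put
$$\Phi_\theta(v,s)=s+\frac\pi{2r}\sum_{a\in S_v}\theta_a\pmod{2\pi},\qquad w_\theta=6\cdot\mathbf 1\{\Phi_\theta\in[\pi/3,2\pi/3]\}.$$
These are likelihood ratios, and there are at most $(4r)^{r^2}\le2^d$ of them.

Choose $\theta_a=\sum_{i:\,a\in S_{v_i}}\varepsilon_i$. The contribution of the $i$-th point to its own phase $\Phi_\theta(X_i)$ is $\varepsilon_i\pi/2$. Therefore
$$\varepsilon_i\hat\mu(X_i)=h\sin\Phi_\theta(X_i),\qquad\text{whereas}\qquad\hat\mu(v,s)=h\cos\Phi_\theta(v,s)\ \text{ if }v\notin\{v_1,\dots,v_n\}.$$
By (11), the training residuals on the support of $w_\theta$ are at most $h+V_i-\sqrt3h/2$. A test residual there is at least $h+V-h/2$, unless its polynomial appeared in training. That exception has $Q_{w_\theta}$-probability at most $n^{-2}$.

Given all $(v_i,\varepsilon_i)$, the pairs $(\Phi_\theta(X_i),V_i)$ are i.i.d. uniform. By Hoeffding's inequality, except with probability $1/(2n)$,
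$$\hat q_{w_\theta}(x)\le h+1-\alpha-\frac{\sqrt3}2h+C\sqrt{\frac{\log n}n}\quad\text{for all }x.$$
For large $n$ we have $2\beta\le h/10$. So (10) yields
$$P_e^{w_\theta}\ge\min\Big\{1,\ \alpha+\frac h4-C\sqrt{\frac{\log n}n}\Big\}-n^{-2}.$$
Since $h\ge c\eta\sqrt d/\log n$, part (a) follows.

### C.3 The fourth root

Keep the design and the response of Section C.2, but let $s$ be a uniform sign. Let $r$ be the largest power of two with $r^2+1\le d$, and put
$$h=\min\Big\{\frac\alpha2,\ \frac{1-\alpha}2,\ \frac{\eta\sqrt r}m\Big\},\qquad A=4\sqrt{\log n}.$$
Draw independent uniform signs $\zeta_{v,a}$, to be fixed at the end. For $\chi\in\{\pm1\}^{\mathbb F_r^2}$, define
$$g_\chi(v)=\frac1{\sqrt r}\sum_{a\in S_v}\zeta_{v,a}\chi_a,\qquad w_\chi(v,s)=1+\frac{s\,g_\chi(v)}A .$$
Let $\mathcal W$ consist of those $w_\chi$ with $\max_v|g_\chi(v)|\le A$. They are likelihood ratios bounded by $2$, and they span at most $r^2+1$ dimensions.

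Let $\psi$ denote clipping to $[-1,1]$. The algorithm is
$$\hat\mu(v,s)=h\,\psi\big(s\,g_{\chi^v}(v)\big),\qquad\chi_a^v=\prod_{i:\ v_i\ne v,\ a\in S_{v_i}}\varepsilon_i .$$
Deleting a point changes fewer than $m$ of the signs $\chi_a^v$ with $a\in S_v$. Assumption 1 therefore holds with $\beta=2hm/\sqrt r$, and $L\beta\le\eta$.

Choose $\chi_a=\prod_{i:\,a\in S_{v_i}}\varepsilon_i$, and condition on all $(v_i,\varepsilon_i)$. By Hoeffding's inequality over $\zeta$, we have $w_\chi\in\mathcal W$ except with probability $2n^{-5}$. The variables $G_i=s_ig_\chi(v_i)$ are i.i.d. normalized sums of $r$ uniform signs. Since $\chi_a=\varepsilon_i\chi_a^{v_i}$ for $a\in S_{v_i}$, equation (11) gives
$$|Y_i-\hat\mu(X_i)|=h+V_i-h\psi(G_i),\qquad w_\chi(X_i)=1+G_i/A .$$

We have $g\psi(g)\ge g^2-g^4/4$ for all real $g$, while $\mathbb EG_i^2=1$ and $\mathbb EG_i^4\le3$. So, for $t\in[h,1-h]$,
$$\mathbb E\big[w_\chi(X_i)\mathbf 1\{|Y_i-\hat\mu(X_i)|\le h+t\}\big]=t+\frac hA\,\mathbb E[G_i\psi(G_i)]\ge t+\frac h{4A}.$$
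The summands in (1) are independent and uniformly sub-Gaussian. Hence, except with probability $1/(4n)$, we have $\hat q_{w_\chi}\le h+t$ for
$$t=1-\alpha-\frac h{4A}+C\sqrt{\frac{\log n}n}.$$
For large $n$, both $t$ and $t+2\beta$ lie in $[h,1-h]$.

At a test point, the sign $\varepsilon$ is independent of $\hat\mu(X)$. By (11), the residual is at most $h+t+2\beta$ with probability exactly $t+2\beta$, whatever the covariate. The condition $d\ge\log^7n$ ensures that $2\beta\le h/(8A)$. So (10) gives
$$P_e^{w_\chi}\ge\alpha+\frac h{8A}-C\sqrt{\frac{\log n}n},\qquad\text{where}\quad\frac hA\ge c\,\frac{\min\{1,\eta\,d^{1/4}\}}{\log^{3/2}n}.$$
The total failure probability over $\zeta$ and the data is at most $1/n$. By Fubini's theorem, the same bound holds for some fixed $\zeta$. This proves part (b). $\blacksquare$
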